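\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Feas}{Feas}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\Eb}{\mathcal{E}_{\rm b}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
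\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbB}{\mathbb{B}}

\title{\Large\sf Approximating the Best Error Bound of a Semidefinite Feasibility Problem:\\ A Square-Root Threshold for Problems with a Unique Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Every feasible semidefinite system has a smallest error bound in terms of the backward error and the norm of the reference matrix. We study how closely this bound can be computed. For problems of order $n$ with a unique solution, we give a bound that is computable in polynomial time and exceeds the smallest one by a factor $O(\sqrt{n\log n})$. The guarantee is independent of the singularity degree and of the conditioning of the data. It holds on every ball whose radius is at least twice the backward error and twice the norm of the solution. Conversely, approximation within $n^{1/2-\delta}$ is NP-hard for every $\delta>0$, even for optimality systems of strictly complementary semidefinite programs with a unique solution. Thus, unless $\mathrm{P}=\mathrm{NP}$, the exponent $1/2$ is optimal, and no polynomial-time computable bound is tight up to a dimension-free constant on all instances. Without uniqueness, approximation within $2^{n^c}$ is NP-hard for every $c$. The main step is to prove that it is NP-hard to distinguish subspaces containing a positive semidefinite matrix of rank one from subspaces whose positive semidefinite members all satisfy $\fro{Y}\le n^{-1/2+\delta}\tr Y$. The reduction is deterministic and does not use the PCP theorem.
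\end{abstract}

\section{Introduction}
Let $\cS^n_+$ be the cone of positive semidefinite matrices in the space $\cS^n$ of real symmetric matrices of order $n\ge2$. Given an affine space $\cV\subsetneq\cS^n$, the \emph{semidefinite feasibility problem} $\Feas(\cV,\cS^n_+)$ asks for a point of $\cX\coloneqq\cV\cap\cS^n_+$. We assume throughout that $\cX\ne\emptyset$. An \emph{error bound} controls the forward error $\dist(X,\cX)$ by the backward error
\[
\Eb(X)\coloneqq\max\{\dist(X,\cV),\dist(X,\cS^n_+)\},
\]
where distances are taken in the Frobenius norm.

For polyhedra, the two errors are comparable by Hoffman's theorem \cite{Hoffman}. For semidefinite problems, Sturm \cite{Sturm} proved that $\dist(X,\cX)=O(\Eb(X)^{2^{-d}})$ on bounded sets, where $d$ is the singularity degree. His approach was extended to other cones through facial residual functions \cite{Lourenco,LLP}. The discrepancy between the two errors is examined further in \cite{SWW,Pataki}, and explicit constants under strict complementarity appear in \cite{DU}.

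Recently, Nishijima, Li, and Louren\c{c}o \cite{NLL} made the constants in Sturm's theorem explicit. They derived \emph{radial-type} error bounds
\begin{equation}\label{eq:radial}
\dist(X,\cX)\le g(\Eb(X),\fro{X})\quad\text{for all }X\in\cS^n,
\end{equation}
where $g$ is nondecreasing in each argument and is built from facial reduction data. Their bounds are tight up to a dimension-free constant on certain families of instances, whereas on Sturm's example they lose a factor exponential in $n$. They leave open the problem of describing the best constants of an individual instance.

The smallest function $g$ that can appear in \eqref{eq:radial} is
\begin{equation}\label{eq:omega}
\omega(\epsilon,\rho)\coloneqq\sup\{\dist(X,\cX)\mid \Eb(X)\le\epsilon,\ \fro{X}\le\rho\},
\end{equation}
with $\sup\emptyset=0$. Since \eqref{eq:omega} maximizes a convex function, it does not by itself give a way to evaluate $\omega$. We are led to the following question: \emph{Is there an efficiently computable error bound that is close to $\omega$ on every instance, and how must the loss grow with the order of the matrices?}

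Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item Firstly, we construct an error bound from one determinant maximization and one semidefinite program (SDP). Suppose that $\cX=\{X^\star\}$ and $\rho\ge2\max\{\epsilon,\fro{X^\star}\}$. Then the bound is within a factor $35\sqrt{n\log(4n)}$ of $\omega(\epsilon,\rho)$, whatever the singularity degree (Theorem~\ref{thm:upper}). Its evaluation takes polynomial time and requires neither $X^\star$ nor facial reduction. For general $\cX$, the same guarantee holds for the distance to the affine hull of $\cX$, provided that this hull is given.

\item Secondly, and this is our main result, we prove that approximating $\omega$ within $n^{1/2-\delta}$ is NP-hard for every $\delta>0$, already when $\cX=\{O\}$ (Theorem~\ref{thm:hard}). Hence the exponent in (1) is optimal unless $\mathrm P=\mathrm{NP}$. The same hardness holds for the Grassmann condition number of a homogeneous semidefinite system. When the solution need not be unique, no factor $2^{n^c}$ is achievable unless $\mathrm P=\mathrm{NP}$, even under Slater's condition (Theorem~\ref{thm:nonunique}).

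\item Thirdly, we consider optimality systems of SDPs that satisfy Slater's condition and strict complementarity and have a unique, known solution. The factor $n^{1/2-\delta}$ remains NP-hard for $\omega$. For the limiting constant of the H\"older bound with exponent $1/2$, the factor $n^{1/4-\delta}$ is NP-hard (Theorem~\ref{thm:sdp}).
\end{enumerate}

When the solution is unique, $\omega$ is essentially the diameter of a convex body of dimension $N=n(n+1)/2$. For bodies given by an oracle, the best polynomial-time factor has order $\sqrt{N/\log N}$ \cite{BGK}, which is almost linear in $n$. On the negative side, the hardness results known to us for quadratic maximization over polytopes use probabilistic proof systems and give subpolynomial factors \cite{BR,Brieden}. Hardness is also known for the chi measure of a matrix and the related Hoffman constant \cite{Tuncel,PVZ}. Those quantities are uniform over right-hand sides, while $\omega$ refers to a single instance.

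Section~\ref{sec:pre} collects notation and known results. Section~\ref{sec:upper} presents the computable bound, and Section~\ref{sec:lower} proves the hardness results. Optimality systems are treated in Section~\ref{sec:sdp}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\langle A,B\rangle=\tr(B^\top A)$, and $\op{\cdot}$ for the operator norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The zero and identity matrices are $O$ and $I$, and $\Diag$ forms a block diagonal matrix. The closed ball with center $C$ and radius $r$ is $\bbB(C,r)$. The affine hull and the relative interior are denoted by $\aff$ and $\ri$. We write $\lambda^+_{\min}(U)$ for the smallest positive eigenvalue of $U\succeq O$, with $\lambda_{\min}^+(O)=+\infty$. For $D\in\cS^n$, the operator $D\otimes D$ on $\cS^n$ maps $X$ to $\langle D,X\rangle D$. Finally, $[K]=\{1,\dots,K\}$.

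\subsection{Positive semidefinite matrices}
We use repeatedly that $O\preceq A\preceq B$ implies $\fro A\le\fro B$. If $N\succeq O$ and $P$ is an orthogonal projector, then
\begin{equation}\label{eq:NP}
\fro{NP}^2=\langle N,N^{1/2}PN^{1/2}\rangle\le\fro N\fro{PNP},
\end{equation}
because $N^{1/2}PN^{1/2}$ and $PNP$ have the same nonzero eigenvalues. Adding \eqref{eq:NP} for $P$ and for $I-P$ gives
\begin{equation}\label{eq:blocks}
\fro N\le\fro{PNP}+\fro{(I-P)N(I-P)}.
\end{equation}
If $A_i\in\cS^n$ satisfy $\sum_iA_i^2\preceq vI$ and the $\xi_i$ are independent uniform signs, then \cite[Theorem~4.1]{Tropp}
\begin{equation}\label{eq:tropp}
\Pr\Bigl[\op{\textstyle\sum_i\xi_iA_i}\ge t\Bigr]\le2n\,e^{-t^2/(2v)}.
\end{equation}

\subsection{Error bounds}
\begin{definition}[\textbf{Instance-wise approximation}]
A pair $(\epsilon,\rho)$ is \emph{admissible} if $0<\epsilon\le\rho/2$ and $\dist(O,\cX)\le\rho/2$. An algorithm \emph{approximates $\omega$ within a factor $R(n)$} if, given rational equations for $\cV$ and a rational admissible pair, it returns a number between $\omega(\epsilon,\rho)$ and $R(n)\,\omega(\epsilon,\rho)$. We use the same terminology for other quantities attached to $\cV$.
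\end{definition}

Let $\omega_{\rm a}$ be defined as in \eqref{eq:omega}, with $\aff\cX$ in place of $\cX$. For an admissible pair we have
\begin{equation}\label{eq:aff}
\epsilon\le\omega_{\rm a}(\epsilon,\rho)\le\omega(\epsilon,\rho)\le\theta(\rho)\,\omega_{\rm a}(\epsilon,\rho),\qquad
\theta(\rho)\coloneqq1+2\sup_{\fro X\le\rho}\ \inf_{U\in\ri\cX}\frac{\fro{U-X}}{\lambda^+_{\min}(U)}.
\end{equation}
For the first inequality, move the point of $\cX$ of least norm by $\epsilon$ in a direction orthogonal to $\aff\cX$. The second is immediate. For the third, let $\cF$ be the smallest face of $\cS^n_+$ containing $\cX$. By \cite[Lemma~3.2]{NLL},
\[
\dist(X,\cX)\le\theta(\fro X)\max\{\dist(X,\cV\cap\spn\cF),\dist(X,\cF+\cF^\perp)\},
\]
and we have $\cV\cap\spn\cF=\aff\cX$ and $\cS^n_+\subseteq\cF+\cF^\perp$.

\subsection{Expanders and a hard problem}
Let $J$ denote the square matrix with equal entries and row sums one. A list of $D$ permutations of a finite set is a \emph{$\mu$-expander of degree $D$} if the average $A$ of the corresponding permutation matrices satisfies $\op{A-J}\le\mu$. We need two standard families. Both can be constructed in time polynomial in their size.
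\begin{enumerate}[label=(E\arabic*),ref=E\arabic*]
\item\label{E1} For each $\mu>0$ there is a power of two $D$ such that every set whose size is a perfect square carries a $\mu$-expander of degree $D$. One takes a power of the Margulis--Gabber--Galil graph \cite[Theorem~8.2]{HLW}.
\item\label{E2} If $k$ is a power of two, then $\bbF_2^h$ carries an $(h/k)$-expander of degree $k^2$ consisting of translations \cite{AGHP}. One translates by $(\operatorname{Tr}(\beta\alpha^j))_{j=0}^{h-1}$ for $\alpha,\beta\in\bbF_k$. Each nontrivial eigenvalue of $A$ is the fraction of $\alpha\in\bbF_k$ that are roots of a nonzero polynomial of degree less than $h$.
\end{enumerate}

A \emph{one-in-three system} in $k$ variables is a set of equations $\ell(x)=0$, where each $\ell$ has the form $x_a+x_b+x_c-1$ with distinct $a,b,c\in[k]$. It is \emph{solvable} if it has a solution in $\{\pm1\}^k$. Deciding solvability is NP-complete \cite[Problem~LO4]{GJ}. There are at most $k^3$ equations, and a sign vector that violates an equation has $|\ell(x)|\ge2$. By adding unused variables, we may assume that $k$ is a power of four and exceeds any given constant.

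\section{Instance-wise error bounds for semidefinite feasibility problems}\label{sec:upper}
Fix an admissible pair $(\epsilon,\rho)$ and a point $X^\star\in\cX$ with $\fro{X^\star}\le\rho/2$. This point is used only in the analysis. \emph{We first find a nearly feasible matrix that dominates all the others up to a factor $4n$. We then use it to define an SDP whose variables are the covariance of a random chord and a point that determines the midpoint of the chord.}

\subsection{A dominating matrix}
Define the compact convex set
\[
\cK\coloneqq\{X\in\cS^n_+\mid\dist(X,\cV)\le2\epsilon,\ \fro X\le\rho\}.
\]
It contains $X^\star$ and the ball $\bbB(X^\star+rI,r)$ with $r\coloneqq\epsilon/(2\sqrt n)$. Fix any $\overline X\in\cK$ such that
\begin{equation}\label{eq:center}
\det\overline X\ge\tfrac34\max_{X\in\cK}\det X>0.
\end{equation}

\begin{lemma}\label{lem:center}
Every $X\in\cK$ satisfies $X\preceq4n\overline X$ and $X\overline X^{-1}X\preceq4nX$.
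\end{lemma}
\begin{proof}
Let $\lambda$ be the largest eigenvalue of $\overline X^{-1}X$. By \eqref{eq:center} and the convexity of $\cK$,
\[
\frac43\ge\frac{\det((1-\frac1n)\overline X+\frac1nX)}{\det\overline X}\ge\Bigl(1-\frac1n\Bigr)^{n-1}\frac\lambda n\ge\frac{\lambda}{en}.
\]
Hence $\lambda\le4n$, which is the first claim. It also gives $X^{1/2}\overline X^{-1}X^{1/2}\preceq4nI$, and so the second claim.
\end{proof}

\subsection{The error bound and its tightness}
Let $\cP$ and $\cQ$ be the orthogonal projectors onto the normal spaces of $\cV$ and $\aff\cX$, respectively. Thus $\cQ$ is the identity when the solution is unique. Let $\Phi$ be the linear map from self-adjoint operators on $\cS^n$ to $\cS^n$ determined by $\Phi(D\otimes D)=D\overline X^{-1}D$. Consider the SDP
\begin{equation}\label{eq:sdp}
\sigma^2\coloneqq\max_{\cM\succeq0,\ Y\in\cK}\bigl\{\tr(\cQ\cM)\ \big|\ \Phi(\cM)\preceq Y,\ \ \tr(\cP\cM)\le\epsilon^2,\ \ \tr\cM\le\rho^2\bigr\},
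\end{equation}
where $\sigma\ge0$, and put $g\coloneqq\epsilon+4\sqrt n\,\sigma$.

\begin{theorem}[\textbf{A computable bound for each instance}]\label{thm:upper}
Let $(\epsilon,\rho)$ be admissible, and abbreviate $\omega=\omega(\epsilon,\rho)$ and $\omega_{\rm a}=\omega_{\rm a}(\epsilon,\rho)$.
\begin{enumerate}[label=(\roman*),font=\upshape]
\item We have $\omega_{\rm a}\le g\le35\sqrt{n\log(4n)}\,\omega_{\rm a}$. Consequently,
\[
\omega\le\theta(\rho)\,g\le35\,\theta(\rho)\sqrt{n\log(4n)}\,\omega.
\]
\item If $\cX$ is a singleton, then $\omega\le g\le35\sqrt{n\log(4n)}\,\omega$.
\item Given a rational $\cQ$, one can approximate $\omega_{\rm a}$ within $36\sqrt{n\log(4n)}$ in polynomial time. In particular, this holds for $\omega$ on problems with a unique solution.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the first claim of (i). The second claim follows from \eqref{eq:aff}, and (ii) is the case $\aff\cX=\cX$. Part (iii) is proved in Appendix~\ref{app}.

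\medskip\noindent\fbox{Validity of the bound}
Let $\Eb(X)\le\epsilon$ and $\fro X\le\rho$. The projection $X'$ of $X$ onto $\cS^n_+$ belongs to $\cK$. Put $D\coloneqq X'-X^\star$ and $Y\coloneqq(X'+X^\star)/2\in\cK$. Lemma~\ref{lem:center} gives
\[
D\overline X^{-1}D\preceq2X'\overline X^{-1}X'+2X^\star\overline X^{-1}X^\star\preceq16nY.
\]
Moreover, $\fro{\cP D}\le2\epsilon$ and $\fro D\le2\rho$. Hence $(D\otimes D/(16n),Y)$ is feasible for \eqref{eq:sdp}, and
\[
\dist(X,\aff\cX)\le\fro{X-X'}+\fro{\cQ D}\le\epsilon+4\sqrt n\,\sigma.
\]

\noindent\fbox{Tightness of the bound}
Let $(\cM,Y)$ be optimal for \eqref{eq:sdp}. Take an orthonormal eigenbasis $(U_i)$ of $\cM^{1/2}\cQ\cM^{1/2}$ and put $D_i\coloneqq\cM^{1/2}U_i$. Then $\cM=\sum_iD_i\otimes D_i$, and the matrices $\cQ D_i$ are pairwise orthogonal. Therefore $D\coloneqq\sum_i\xi_iD_i$ satisfies $\fro{\cQ D}=\sigma$ for every choice of signs $\xi_i$.

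Let $C\coloneqq(Y+\overline X)/2\in\cK$ and $A_i\coloneqq C^{-1/2}D_iC^{-1/2}$. Since $C^{-1}\preceq2\overline X^{-1}$,
\[
\sum_iD_iC^{-1}D_i\preceq2\Phi(\cM)\preceq2Y\preceq4C,
\]
that is, $\sum_iA_i^2\preceq4I$. Choose the signs at random and let $t\coloneqq\sqrt{8\log(4n)}\ge4$. By \eqref{eq:tropp}, we have $-tC\preceq D\preceq tC$ with probability at least $1/2$. By Markov's inequality, each of the events $\fro{\cP D}>t\epsilon$ and $\fro D>t\rho$ has probability at most $1/16$. Hence, for some signs, both matrices $C\pm D/t$ are positive semidefinite, lie within $3\epsilon$ of $\cV$, and have norm at most $2\rho$.

The matrices $X_\pm\coloneqq\frac23X^\star+\frac13(C\pm D/t)$ then satisfy $\Eb(X_\pm)\le\epsilon$ and $\fro{X_\pm}\le\rho$. As $\fro{\cQ(X_+-X_-)}=2\sigma/(3t)$, one of them is at distance at least $\sigma/(3t)$ from $\aff\cX$. Together with $\epsilon\le\omega_{\rm a}$, this gives
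\[
g\le(1+12t\sqrt n)\,\omega_{\rm a}\le35\sqrt{n\log(4n)}\,\omega_{\rm a}.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{Comparison to earlier work}]
Rounding with random signs in an eigenbasis is due to Nemirovski, Roos, and Terlaky \cite{NRT}. It is combined with matrix concentration in \cite{Nem,JN} for bodies that are symmetric about a given center. Here the center $C$ must be chosen as well. Keeping $\overline X$ fixed inside $\Phi$ makes this choice a convex problem, at the price of the factor $\sqrt n$.
\end{remark}

\section{Optimality of the square-root factor}\label{sec:lower}
The lower bounds for problems with a unique solution rest on the following theorem. Every $Y\in\cS^n_+$ satisfies $n^{-1/2}\tr Y\le\fro Y\le\tr Y$, so its two cases lie near the opposite ends of the possible range.

\begin{theorem}[\textbf{Rank one versus spread spectrum}]\label{thm:gap}
For each $\delta\in(0,1/2)$ there is a deterministic polynomial-time algorithm that maps a one-in-three system in $k$ variables to a rational subspace $\cL\subseteq\cS^n$, with $n\ge k$, such that the following hold.
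\begin{enumerate}[label=(\roman*),font=\upshape]
\item If the system is solvable, then $uu^\top\in\cL$ for some $u\ne0$.
\item If the system is not solvable, then
\begin{equation}\label{eq:gap}
\fro Y\le n^{-1/2+\delta}\tr Y+n^4\dist(Y,\cS^n_+)\quad\text{for all }Y\in\cL.
\end{equation}
\end{enumerate}
\end{theorem}

The plan of the proof is as follows. \emph{In Section~\ref{sec:code} we encode sign vectors by unit vectors of some dimension $T$, with pairwise inner products not much larger than $T^{-1/2}$. This property will have a sum-of-squares proof involving not many more than $T$ monomials. The subspace $\cL$ consists of moment matrices indexed by these monomials. In Section~\ref{sec:gapproof} we apply the sum-of-squares proof to the entrywise square of a moment matrix. When the Frobenius norm is large, the variables then behave like almost commuting reflections, and the lemma of Section~\ref{sec:decode} extracts a solution from them.}

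\subsection{Small-bias lists with short certificates}\label{sec:code}
Let $k$ be a power of four. We start from an expander code \cite{Tanner,SS}. By \eqref{E1}, take a $(1/50)$-expander $\pi_1,\dots,\pi_D$ on $[k]$, where $D\ge2$ is an absolute constant. Form the bipartite multigraph on two copies of $[k]$ with an edge $(v,\pi_j(v))$, labeled $j$, for every $v$ and $j$.

By the Gilbert--Varshamov bound, there is a linear code in $\bbF_2^D$ of dimension at least $3D/4$ and minimum distance at least $D/25$. Let $G$ be the space of all $z\in\bbF_2^{kD}$, indexed by the edges, whose restriction to the edges at each vertex belongs to this code. Then $\dim G\ge kD-2k\cdot D/4\ge k$.

We work with real functions on $G$. The \emph{characters} are the functions $(-1)^{\varphi(z)}$ with $\varphi\colon G\to\bbF_2$ linear. They form a basis and are closed under multiplication, and each has square $1$. We store a character as a vector of $\dim G$ bits. Every edge $e$ gives a character $\chi_e(z)=(-1)^{z_e}$, and we regard $z_e=(1-\chi_e)/2$ as a real function. Choose $k$ edges whose coordinates are linearly independent on $G$, and call their characters $x_1,\dots,x_k$. The map $(x_1,\dots,x_k)\colon G\to\{\pm1\}^k$ is onto.

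For sets $B,B'$ of characters, $BB'$ is the set of pairwise products, and $B^j$ is defined accordingly. Let $B_0$ consist of all products of characters of edges that share a vertex. It contains $1,x_1,\dots,x_k$ and has $O(k)$ elements. Let $y_v$ be the indicator that some edge at the vertex $v$ is nonzero, and put
\[
\Delta\coloneqq\frac1{2k}\sum_vy_v=\frac1{2k}\sum_vy_v^2.
\]
Let $\Sigma_j$ be the cone of sums of squares of functions in $\spn B_0^j$, so that $\Sigma_i\Sigma_j\subseteq\Sigma_{i+j}$. A nonnegative function of the edges at one vertex belongs to $\Sigma_1$, because its square root lies in $\spn B_0$. In particular,
\begin{equation}\label{eq:local}
\Delta,\qquad 1-\Delta,\qquad 4k\Delta-(1-x_i)\qquad\text{belong to }\Sigma_1.
\end{equation}

\begin{definition}[\textbf{Certified pair}]
A linear functional $\Lambda$ on the real functions on $G$ is \emph{$B$-positive} if $\Lambda(p^2)\ge0$ for all $p\in\spn B$. Equivalently, the matrix $(\Lambda(\chi\chi'))_{\chi,\chi'\in B}$ is positive semidefinite. For a list $W$ of characters, possibly with repetitions, let $b_W$ be the average of its members. The pair $(W,B)$ is \emph{$\mu$-certified} if $B\supseteq B_0$ and
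\[
\Lambda(\Delta\,b_W^2)\le\mu^2\Lambda(\Delta)\quad\text{for every $B$-positive }\Lambda.
\]
\end{definition}

Taking for $\Lambda$ the evaluation at a point shows that $|b_W|\le\mu$ on $G\setminus\{0\}$. The set $B$ records the characters needed to prove this by sums of squares.

\begin{lemma}\label{lem:base}
One can construct in time $k^{O(1)}$ a $(1/8)$-certified pair $(W,B)$ such that $|W|$ is a power of four.
\end{lemma}
\begin{proof}
Let $\bar z$ be the average of $z_e$, and let $q$ be the average of $y_uy_v$, over all edges $e=(u,v)$. We claim that
\[
\bar z-\Delta/25\in\Sigma_1,\qquad q-\bar z\in\Sigma_2,\qquad\Delta^2+\Delta/50-q\in\Sigma_1.
\]
The first function is the average over $v$ of $D^{-1}\sum_{e\ni v}z_e-y_v/25$, which is nonnegative on $G$. The second is the average of the functions $y_uy_v-z_e$, which are $\{0,1\}$-valued and hence equal their own squares. For the third, split $y$ into its two sides $y',y''$. The bound $\op{A-J}\le1/50$ shows that, for arbitrary real $y$,
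\[
\frac1k\,y'^\top Ay''\le\Bigl(\frac1{2k}\sum_vy_v\Bigr)^2+\frac1{100k}\sum_vy_v^2.
\]
A nonnegative quadratic form is a sum of squares of linear forms, so the claim follows.

Adding the three functions gives $\Delta^2-\Delta/50\in\Sigma_2$. Put $b\coloneqq1-\bar z$ and $\vartheta\coloneqq1-1/1250$. Since $b,\bar z\in\Sigma_1$,
\[
\Delta(\vartheta-b^2)=\Delta\Bigl(\bar z-\frac\Delta{25}\Bigr)+\frac1{25}\Bigl(\Delta^2-\frac\Delta{50}\Bigr)+\Delta\,b\,\bar z\in\Sigma_3.
\]
Fix an even constant $m$ with $\vartheta^m\le1/64$. Multiplication by $\sum_{j=0}^{m-1}\vartheta^{m-1-j}b^{2j}$ yields $\Delta(\vartheta^m-b^{2m})\in\Sigma_{m+2}$. Now $b$ is the average of the list formed by the $kD$ characters $\chi_e$ and $kD$ copies of $1$. Let $W$ be the list of all $(2kD)^m$ products of $m$ members of this list, and let $B\coloneqq B_0^{m+2}$. Then $b_W=b^m$, and $(W,B)$ is as required.
\end{proof}

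The next lemma reduces the bias by walks on an expander. It is a version of Ta-Shma's construction \cite{TS} in which the outer graph is complete. The case $s=1$ corresponds to the argument that is attributed there to Rozenman and Wigderson. What matters here is that the certificate grows at essentially the same rate as the list.

\begin{lemma}\label{lem:walk}
Let $(W,B)$ be $\mu$-certified, with $\mu\le1$ and $W=(w_1,\dots,w_K)$, and let $s,t\ge1$. Suppose that we are given a $\mu$-expander of degree $d$ on $[K]^s$, each of whose permutations is a Cartesian product of $s$ permutations of $[K]$. Then there is a $((s+1)^2\mu^s)^t$-certified pair $(W',B')$ with
\[
|W'|=K^sd^{(s+1)t},\qquad|B'|\le(t+1)(K+1)^s\,|B|\,|W'|,\qquad B_0W'\subseteq B'.
\]
It can be constructed in time polynomial in $k$ and in this bound for $|B'|$.
\end{lemma}
\begin{proof}
Write $b=b_W$, and let $A$ be the matrix of the expander. For $i\in[s]$, let $\Pi_i$ be the diagonal matrix whose entry at $a\in[K]^s$ is the character $w_{a_i}$. Define
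\[
\Gamma\coloneqq A\Pi_sA\cdots A\Pi_1A,\qquad\psi_j\coloneqq\Gamma^j\mathbf1,
\]
where $\mathbf1$ is the all-ones vector. Each entry of $\psi_j$ is an average of $d^{(s+1)j}$ characters. Let $W_j$ list these characters over all entries, so that $J\psi_j=b_{W_j}\mathbf1$. Put
\[
W'\coloneqq W_t,\qquad S\coloneqq(W\cup\{1\})^s\,(W_0\cup\dots\cup W_t),\qquad B'\coloneqq BS.
\]
The size bounds hold. The inclusions $B_0\subseteq B'$ and $B_0W'\subseteq B'$ hold because $S$ contains $1$ and $W'$.

Let $\Lambda$ be $B'$-positive. For vectors $p=(p_a)_{a\in[K]^s}$ with entries in $\spn S$, define
\[
\|p\|_\Lambda^2\coloneqq K^{-s}\sum_a\Lambda(\Delta p_a^2).
\]
Since $\Delta\in\Sigma_1$, the bilinear form $(p_a,p'_a)\mapsto\Lambda(\Delta p_ap'_a)$ is positive semidefinite on $\spn S$. Thus $\|\cdot\|_\Lambda$ is a seminorm. Whenever all the entries involved lie in $\spn S$, we have
\begin{equation}\label{eq:rules}
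\|Mp\|_\Lambda\le\op M\|p\|_\Lambda,\qquad\|\Pi_ip\|_\Lambda=\|p\|_\Lambda,\qquad\|bp\|_\Lambda\le\mu\|p\|_\Lambda,
\end{equation}
where $M$ is any constant real matrix. The first relation holds because $\op M^2I-M^\top M\succeq O$, and the second because characters have square $1$. The third holds because each functional $\Lambda(p_a^2\,\cdot\,)$ is $B$-positive.

Number the copies of $A$ in $\Gamma$ from right to left by $0,\dots,s$, and write $A=J+E$, where $\op E\le\mu$. Expand the product and group the terms by the first and last positions at which $J$ is chosen. This gives
\[
\Gamma=\Gamma_\emptyset+\sum_{0\le i\le l\le s}\Gamma_{il}.
\]
Here $\Gamma_\emptyset$ has $E$ at every position, while $\Gamma_{il}$ has $J$ at positions $i$ and $l$, has $A$ between them, and has $E$ elsewhere. There are at most $(s+1)^2$ terms.

For $i<l$ we have
\[
J\Pi_lA\cdots A\Pi_{i+1}J=b^{l-i}J.
\]
Indeed, replace each $A$ by one of its permutations. The coefficient of $J$ becomes the average over $a\in[K]^s$ of $\prod_{j=i+1}^lw_{\tau_j(a_j)}$, for certain permutations $\tau_j$ of $[K]$. This average is $b^{l-i}$.

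Consequently, each $\Gamma_{il}$ is a product of one factor $J$, of $l-i$ factors $b$, of $s-(l-i)$ factors $E$, and of $s-(l-i)$ factors of the form $\Pi_j$. When these factors are applied one at a time to $\psi_j$, exactly $s$ of them involve characters, so the entries stay in $\spn S$. By \eqref{eq:rules}, $\|\Gamma_{il}\psi_j\|_\Lambda\le\mu^s\|\psi_j\|_\Lambda$. The same bound holds for $\Gamma_\emptyset$. Hence $\|\psi_{j+1}\|_\Lambda\le(s+1)^2\mu^s\|\psi_j\|_\Lambda$ for $j<t$, and
\[
\Lambda(\Delta b_{W'}^2)=\|J\psi_t\|_\Lambda^2\le\|\psi_t\|_\Lambda^2\le((s+1)^2\mu^s)^{2t}\Lambda(\Delta).\qedhere
\]
\end{proof}

\begin{proposition}[\textbf{Certified pairs of nearly optimal size}]\label{prop:code}
There is an absolute constant $c$ with the following property. For each fixed $s\ge2$ and every sufficiently large power of four $k$, one can construct in polynomial time a $k^{-s^2+s}$-certified pair $(W,B)$ such that
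\[
B_0W\subseteq B,\qquad k^{2s^2}\le|W|\le k^{2s^2+cs},\qquad|B|\le k^{2s^2+cs}.
\]
\end{proposition}
\begin{proof}
First apply Lemma~\ref{lem:walk} to the pair of Lemma~\ref{lem:base}, with parameters $(\mu,s,t)=(1/8,1,\log_2k)$ and an expander from \eqref{E1}. We obtain a $(1/k)$-certified pair of size $k^{O(1)}$, with an absolute exponent. The length $K$ of its list is a power of two.

Next identify $[K]$ with $\bbF_2^{\log_2K}$, and hence $[K]^s$ with $\bbF_2^h$ for $h=s\log_2K$. Translations are Cartesian products of permutations, so we may apply Lemma~\ref{lem:walk} again, with \eqref{E2}, $\mu=h/k$, $d=k^2$, and $t=s$. Since $h=O(s\log k)$, we have $\mu\le1$ and $(s+1)^2\mu^s\le k^{-(s-1)}$ for large $k$. The new list has length $K^sk^{2s(s+1)}$, and the stated bounds follow.
\end{proof}

Sum-of-squares proofs of distance have been used to decode expander codes and Ta-Shma's codes \cite{JST,RR}. We need the precise relation in Proposition~\ref{prop:code}: the bias $\mu$ is polynomially small, and the whole certificate uses only $\mu^{-2-O(1/s)}$ characters.

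\subsection{Rounding matrices to sign vectors}\label{sec:decode}
The proof of the next lemma applies almost commuting projectors in sequence. We take this idea from the analysis of entangled games by Kempe et al.\ \cite{KKMTV}.

\begin{lemma}\label{lem:decode}
Let $k\ge2$, and let $R$, $R_i$, and $R_{ij}$ be symmetric matrices such that
\begin{equation}\label{eq:pairs}
R+\alpha R_i+\beta R_j+\alpha\beta R_{ij}\succeq O\quad\text{for all distinct }i,j\in[k]\text{ and all }\alpha,\beta\in\{\pm1\}.
\end{equation}
Suppose that $\fro R=1$ and $1-\fro{R_i}^2\le\tau^4$ for all $i$, where $\tau\ge0$. Then there is a random vector $a\in\{\pm1\}^k$ such that every affine function $\ell(a)=\ell_0+\sum_{i=1}^k\ell_ia_i$ satisfies
\[
\bigl(\mathbb E\,\ell(a)^2\bigr)^{1/2}\le\Bigl\lVert\ell_0R+\sum_{i=1}^k\ell_iR_i\Bigr\rVert_{\rm F}+24k\tau\sum_{i=1}^k|\ell_i|.
\]
\end{lemma}
\begin{proof}
Let $P_j^+$ be the spectral projector of $R_j$ for $[0,\infty)$. Put $P_j^-\coloneqq I-P_j^+$ and $H_j\coloneqq P_j^+-P_j^-$.

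\medskip\noindent\fbox{Approximate commutation}
Fix $j$, and put $M_\pm\coloneqq(R\pm R_j)/2$. These matrices are positive semidefinite by \eqref{eq:pairs}. Let $Z_\pm\succeq O$ be the positive and negative parts of $R_j$. Then $M_+-Z_+=M_--Z_-$, so
\[
\fro{M_\pm-Z_\pm}^2=\langle M_+-Z_+,M_--Z_-\rangle\le\langle M_+,M_-\rangle\le\tau^4/4.
\]
It follows that $\fro{P_j^\mp M_\pm P_j^\mp}\le\tau^2/2$. If $O\preceq N\preceq M_\pm$, then $\fro N\le1$, and \eqref{eq:NP} gives $\fro{NP_j^\mp}\le\tau$. Therefore
\[
\fro{NH_j\mp N}\le2\tau\qquad\text{and, by transposition,}\qquad\fro{NH_j-H_jN}\le4\tau.
\]
This applies to $M_\pm$. It also applies to $N_{\alpha\beta}\coloneqq(R+\alpha R_i+\beta R_j+\alpha\beta R_{ij})/4$, since $O\preceq N_{\alpha\beta}\preceq M_\beta$. As $R=M_++M_-$ and $R_i=\sum_{\alpha,\beta}\alpha N_{\alpha\beta}$, we obtain
\[
\fro{RH_j-R_j}\le4\tau,\qquad\fro{RH_j-H_jR}\le8\tau,\qquad\fro{R_iH_j-H_jR_i}\le16\tau\quad(i\ne j).
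\]
For $S\subseteq[i-1]$, let $H_S$ be the product of the $H_j$ with $j\in S$, in increasing order. All these matrices are orthogonal, so
\begin{equation}\label{eq:comm}
\fro{R_iH_S-RH_SH_i}\le\fro{R_iH_S-H_SR_i}+\fro{R_i-RH_i}+\fro{H_SR-RH_S}\le24k\tau.
\end{equation}

\noindent\fbox{The random sign vector}
Let $\Psi_a\coloneqq P_1^{a_1}\cdots P_k^{a_k}$. Summing over $a_k,\dots,a_1$ in turn shows that $\sum_a\fro{Y\Psi_a}^2=\fro Y^2$ for every matrix $Y$. We give $a$ the probability $\fro{R\Psi_a}^2$.

Fix $i$ and write
\[
\Psi'\coloneqq P_1^{a_1}\cdots P_{i-1}^{a_{i-1}}=2^{-(i-1)}\sum_{S\subseteq[i-1]}\Bigl(\prod_{j\in S}a_j\Bigr)H_S.
\]
We use $a_iP_i^{a_i}=H_iP_i^{a_i}$, sum over $a_k,\dots,a_i$, and then apply Parseval's identity and \eqref{eq:comm}. This yields
\begin{align*}
\sum_a\fro{(R_i-a_iR)\Psi_a}^2&=\sum_{a_1,\dots,a_{i-1}}\fro{R_i\Psi'-R\Psi'H_i}^2\\
&=2^{-(i-1)}\sum_{S\subseteq[i-1]}\fro{R_iH_S-RH_SH_i}^2\le(24k\tau)^2.
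\end{align*}
Finally,
\[
\ell(a)R\Psi_a=\Bigl(\ell_0R+\sum_i\ell_iR_i\Bigr)\Psi_a-\sum_i\ell_i(R_i-a_iR)\Psi_a.
\]
The triangle inequality for the norm $(\sum_a\fro{\cdot}^2)^{1/2}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:gapproof}
Take $(W,B)$ from Proposition~\ref{prop:code}, and put
\[
\mu\coloneqq k^{-s^2+s},\qquad T\coloneqq|W|,\qquad\widehat B\coloneqq B\{1,x_1,\dots,x_k\},\qquad n\coloneqq T+|\widehat B|.
\]
Then $k^{2s^2}\le n\le k^{2s^2+cs+2}$. We can therefore fix $s$, depending only on $\delta$, such that for all large $k$
\begin{equation}\label{eq:nu}
k^7\mu+1/n\le\nu\coloneqq n^{-1/2+\delta}.
\end{equation}

For a linear functional $f$ and a function $p$ on $G$, define
\[
R_f[p]\coloneqq\frac1T\bigl(f(pww')\bigr)_{w,w'\in W}\in\cS^T.
\]
Let $u$ be the vector of the $n$ functions $nw$ ($w\in W$) and $\chi$ ($\chi\in\widehat B$). Let $Y_f\coloneqq f(uu^\top)$, where $f$ is applied entrywise. The diagonal blocks of $Y_f$ are $n^2T\,R_f[1]$ and $M_f\coloneqq(f(\chi\chi'))_{\chi,\chi'\in\widehat B}$. Regard each $\ell$ of the system as a function on $G$, through the characters $x_i$, and set
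\[
\cL\coloneqq\{Y_f\mid R_f[\ell]=O\text{ for every }\ell\text{ of the system}\}.
\]
Only the values of $f$ on $\widehat B^2$ occur here, so $\cL$ can be computed in polynomial time.

\medskip\noindent\fbox{Proof of (i)}
Choose $z\in G$ such that $(x_1(z),\dots,x_k(z))$ solves the system, and let $f$ be the evaluation at $z$. Then $Y_f=u(z)u(z)^\top\in\cL$.

\medskip\noindent\fbox{Proof of (ii)}
Suppose that the system is not solvable. We first show that every $\widehat B$-positive functional $f$ satisfies
\begin{equation}\label{eq:sound}
\fro{R_f[1]}\le k^7\mu f(1)+k^2\max_\ell\fro{R_f[\ell]}.
\end{equation}
Put $R\coloneqq R_f[1]$, $R_i\coloneqq R_f[x_i]$, and $R_{ij}\coloneqq R_f[x_ix_j]$. We may assume that $R\ne O$. The function $q\coloneqq(1+\alpha x_i)(1+\beta x_j)$ equals $(q/2)^2$, and $qw\in\spn\widehat B$ for all $w\in W$. Hence $R_f[q]\succeq O$, which is \eqref{eq:pairs}.

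Define a second functional by $\Lambda(\chi)\coloneqq f(\chi)^2$ for every character $\chi$. By the Schur product theorem, $\Lambda$ is $\widehat B$-positive. Using \eqref{eq:local}, the inclusion $B_0W\subseteq B$, and the fact that $(W,B)$ is $\mu$-certified, we get
\[
\fro R^2-\fro{R_i}^2=\Lambda\bigl((1-x_i)b_W^2\bigr)\le4k\Lambda(\Delta b_W^2)\le4k\mu^2\Lambda(\Delta)\le4k\mu^2f(1)^2.
\]
After dividing all the matrices by $\fro R$, we may thus apply Lemma~\ref{lem:decode} with $\tau^2=2\sqrt k\,\mu f(1)/\fro R$. Every sign vector $a$ has $\sum_\ell\ell(a)^2\ge4$, and there are at most $k^3$ equations. Hence, for some $\ell$,
\[
2k^{-2}\le\bigl(\mathbb E\,\ell(a)^2\bigr)^{1/2}\le\frac{\fro{R_f[\ell]}}{\fro R}+72k\tau.
\]
One of the two terms on the right is at least $k^{-2}$. In the first case, $\fro R\le k^2\fro{R_f[\ell]}$. In the second, $\fro R\le2\cdot72^2k^{13/2}\mu f(1)$. This proves \eqref{eq:sound} for large $k$.

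Now let $Y=Y_f\in\cL$ be arbitrary, and put $\xi\coloneqq\dist(Y,\cS^n_+)$. Then $M_f\succeq-\xi I$. Let $f_0$ be the functional that averages over $G$. It satisfies $M_{f_0}=I$, $\fro{R_{f_0}[\ell]}\le4$, and $\fro{Y_{f_0}}\le\tr Y_{f_0}\le n^3$. Therefore $f'\coloneqq f+\xi f_0$ is $\widehat B$-positive and satisfies $\fro{R_{f'}[\ell]}\le4\xi$.

All members of $W$ lie in $\widehat B$, so $Y_{f'}\succeq O$. Moreover, $\tr Y_{f'}\ge n^2Tf'(1)$ and $\fro{M_{f'}}\le\tr M_{f'}\le nf'(1)$. By \eqref{eq:blocks}, \eqref{eq:sound}, and \eqref{eq:nu},
\[
\fro{Y_{f'}}\le n^2T\fro{R_{f'}[1]}+nf'(1)\le\nu\tr Y_{f'}+4k^2n^3\xi.
\]
Since $Y=Y_{f'}-\xi Y_{f_0}$, we conclude that $\fro Y\le\nu\tr Y+(4k^2+2)n^3\xi$. This implies \eqref{eq:gap}, because $4k^2+2\le n$.\qed

\subsection{The case of a unique solution}
If $\cX=\{O\}$, then $\cV$ is a subspace and $\omega(\epsilon,\rho)=\min\{\kappa\epsilon,\rho\}$, where
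\[
\kappa\coloneqq\max_{X\ne O}\fro X/\Eb(X)
\]
is the best Lipschitz error bound constant. The \emph{Grassmann condition number} \cite{BF,AB} of such a subspace is
\[
\mathcal C\coloneqq\max_{O\ne X\succeq O}\fro X/\dist(X,\cV)\ge1.
\]
Projection onto $\cS^n_+$ shows that $\mathcal C\le\kappa\le1+2\mathcal C$.

\begin{theorem}[\textbf{Hardness below the square root}]\label{thm:hard}
For every $\delta\in(0,1/2)$, it is NP-hard to approximate any of $\omega$, $\kappa$, and $\mathcal C$ within a factor $n^{1/2-\delta}$ on problems with $\cV\cap\cS^n_+=\{O\}$.
\end{theorem}
\begin{proof}
Let $\cL\subseteq\cS^n$ be given by Theorem~\ref{thm:gap}, and define
\begin{equation}\label{eq:V}
\cV\coloneqq\{\Diag(Y,-n^{-5}\tr Y)\mid Y\in\cL\}\subseteq\cS^{n+1}.
\end{equation}
Its only positive semidefinite member is $O$. Take $\epsilon=1$ and $\rho=2n^5$.

If the system is solvable, choose $uu^\top\in\cL$ with $\|u\|_2^2=n^5$. The matrix $\Diag(uu^\top,-1)\in\cV$ has backward error $1$ and norm between $n^5$ and $\rho$. Thus $\kappa\ge\omega(1,\rho)\ge n^5$.

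Suppose that the system is not solvable. Let $X=\Diag(Y,-n^{-5}\tr Y)\in\cV$ and $\xi\coloneqq\dist(X,\cS^{n+1}_+)$. Then $\tr Y\le n^5\xi$ and $\dist(Y,\cS^n_+)\le\xi$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:no}
\fro X\le2\fro Y\le4n^{9/2+\delta}\dist(X,\cS^{n+1}_+)\quad\text{for all }X\in\cV.
\end{equation}
The projection of an arbitrary matrix $X$ onto $\cV$ lies within $\Eb(X)$ of $X$ and within $2\Eb(X)$ of the cone. Hence
\[
\omega(1,\rho)\le\kappa\le1+8n^{9/2+\delta}\le9n^{9/2+\delta}.
\]
The two cases differ by a factor of at least $n^{1/2-\delta}/9$, and $\mathcal C$ is within a factor $3$ of $\kappa$. Since $\delta$ is arbitrary and $n$ may be assumed large, the theorem follows.
\end{proof}

\begin{remark}[\textbf{Links to the bound of Nishijima, Li, and Louren\c{c}o}]
Let $\cX=\{O\}$, and let $Z$ attain $\zeta\coloneqq\min\{\fro Z\mid Z\in\cV^\perp,\ Z\succeq I\}$. With the exposing matrix $Z/\zeta$, the bound of \cite{NLL} reads $\kappa\le\alpha_1\coloneqq\sqrt{1+(2\zeta+1)^2}$. The optimality conditions for $Z$ provide $X\succeq O$ with $\cP X=Z/\zeta$ and $\langle X,Z-I\rangle=0$. Thus $\zeta=\tr X\le\sqrt n\,\kappa$, and so $\alpha_1\le4\sqrt n\,\kappa$. On this class, their bound with the best exposing matrix therefore attains the exponent $1/2$. By Theorem~\ref{thm:hard}, no polynomial-time method has a smaller exponent unless $\mathrm P=\mathrm{NP}$.
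\end{remark}

\subsection{The case of nonunique solutions}
For general $\cX$, the guarantee in Theorem~\ref{thm:upper}(i) contains the data-dependent factor $\theta(\rho)$. The next result shows that no polynomial in $n$ can replace it in a polynomial-time method, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[\textbf{Hardness without uniqueness}]\label{thm:nonunique}
For every positive integer $c$, it is NP-hard to approximate $\omega$ within $2^{n^c}$. This holds even when $\cV$ consists of diagonal matrices, $\cX$ is bounded, and Slater's condition holds.
\end{theorem}
\begin{proof}
Given a one-in-three system with $k\ge4$, put $n\coloneqq4k+1$ and $\eta\coloneqq n^{-5}2^{-n^c}$. For $x,t\in\bbR^k$, let $X(x,t)$ be the diagonal matrix with entries
\[
1\pm x_i\quad(i\in[k]),\qquad\eta(1\pm x_i)-t_i\quad(i\in[k]),\qquad\sum_it_i-\eta/2.
\]
Let $\cV$ consist of the matrices $X(x,t)$ for which the real vector $x$ satisfies all the equations. The feasible set is bounded. The matrix $X(\mathbf1/3,\eta\mathbf1/3)\in\cV$ is positive definite and has norm at most $3k$. Hence $(\epsilon,\rho)=(\eta,6k)$ is admissible.

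If $x\in\{\pm1\}^k$ solves the system, then $X(x,0)$ has backward error $\eta/2$ and norm at most $\rho$. Every feasible $X(x',t')$ satisfies $\sum_i(1-|x_i'|)\ge1/2$, and hence $\|x-x'\|_1\ge1/2$. Therefore $\omega(\eta,\rho)\ge1/n$.

Suppose that the system is not solvable, and let $\Eb(X)\le\eta$. The projection $X(x,t)$ of $X$ onto $\cV$ has diagonal entries at least $-2\eta$. It follows that $|x_i|\le1+2\eta$ and $-3k\eta\le t_i\le3\eta$. Put
\[
x'\coloneqq(1-3\eta)x+\eta\mathbf1,\qquad t_i'\coloneqq\eta(1-|x_i'|).
\]
Then $x'$ lies in $[-1,1]^k$ and satisfies the equations. A nearest sign vector violates some equation by at least $2$, so $\sum_i(1-|x_i'|)\ge2$. Hence $X(x',t')\in\cX$. Since $|x_i-x_i'|\le6\eta$ and $|t_i-t_i'|\le4k\eta$, each diagonal entry changes by at most $4k^2\eta$. Consequently,
\[
\omega(\eta,\rho)\le\eta+4k^2\sqrt n\,\eta\le n^3\eta=n^{-2}2^{-n^c}.\qedhere
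\]
\end{proof}

\section{Error bounds for optimality systems of SDPs}\label{sec:sdp}
Consider an SDP
\begin{equation}\label{eq:P}
\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad\mathcal A(X)=b,\quad X\succeq O,
\end{equation}
whose optimal value $\alpha^\star$ is attained. Its optimal solutions are the positive semidefinite members of
\[
\cV^\star\coloneqq\{X\mid\mathcal A(X)=b,\ \langle C,X\rangle=\alpha^\star\}.
\]
\emph{Strict complementarity} means that $\langle X^\star,S^\star\rangle=0$ and that $X^\star+S^\star$ is positive definite, for some feasible $X^\star$ and some $S^\star=C-\mathcal A^*(y^\star)\succeq O$. It implies a H\"older error bound with exponent $1/2$, for which explicit constants are given in \cite[Section~5]{NLL}. When $X^\star$ is the only optimal solution, the best limiting constant is
\[
\beta^\star\coloneqq\limsup_{\epsilon\downarrow0}\omega(\epsilon,\rho)/\sqrt\epsilon,
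\]
where $\omega$ refers to $\cV^\star$ and $\rho>\fro{X^\star}$ is arbitrary. Theorem~\ref{thm:upper}(ii) applies to $\cV^\star$. We now show that these regularity assumptions do not permit a better exponent for $\omega$.

\begin{theorem}[\textbf{Hardness under strict complementarity}]\label{thm:sdp}
Consider rational problems \eqref{eq:P} of order $n$ that satisfy Slater's condition, have a unique optimal solution, and are given together with a rational strictly complementary pair. For every $\delta\in(0,1/4)$, it is NP-hard on this class
\begin{enumerate}[label=(\roman*),font=\upshape]
\item to approximate $\omega$ within $n^{1/2-\delta}$;
\item to approximate $\beta^\star$ within $n^{1/4-\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cL\subseteq\cS^n$ be given by Theorem~\ref{thm:gap}. For a subspace $\mathcal U\subseteq\bbR^n$, put
\[
\cV^\star\coloneqq\left\{\begin{pmatrix}1&u^\top&0\\u&Y&0\\0&0&-n^{-5}\tr Y\end{pmatrix}\ \middle|\ u\in\mathcal U,\ Y\in\cL\right\},\qquad C\coloneqq\Diag(0,n^{-5}I_n,1).
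\]
Let the equations in \eqref{eq:P} describe $\cV^\star+\bbR\Diag(0,I_{n+1})$. This affine space contains the identity, and the objective vanishes on it exactly along $\cV^\star$. The unique optimal solution is $X^\star=\Diag(1,O)$, and it is strictly complementary to $S^\star=C$.

For (i), take $\mathcal U=\{0\}$. Then $\cV^\star$ is obtained from \eqref{eq:V} by adding a constant diagonal entry, and both estimates of $\omega(1,2n^5)$ in the proof of Theorem~\ref{thm:hard} remain valid.

For (ii), take $\mathcal U=\bbR^n$. If the system is solvable, choose $Y=uu^\top\in\cL$ with $\|u\|_2^2=n^5\epsilon$. The corresponding member of $\cV^\star$ has backward error $\epsilon$, so $\beta^\star\ge n^{5/2}$.

If the system is not solvable, let $\Eb(X)\le\epsilon$. Let $X'$, with blocks $u$ and $Y$, be the projection of $X$ onto $\cV^\star$. It lies within $2\epsilon$ of the cone. By \eqref{eq:no}, its lower right block of order $n+1$ has norm at most $8n^{9/2+\delta}\epsilon$. Taking a Schur complement in $X'+2\epsilon I\succeq O$ gives
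\[
\|u\|_2^2\le(1+2\epsilon)(\fro Y+2\epsilon)\le10(1+2\epsilon)\,n^{9/2+\delta}\epsilon.
\]
Since $\fro{X-X^\star}\le\sqrt2\|u\|_2+O(\epsilon)$, we obtain $\beta^\star\le5n^{9/4+\delta/2}$. The two cases differ by a factor of at least $n^{1/4-\delta/2}/5$, which exceeds $(n+2)^{1/4-\delta}$ for large $n$.
\end{proof}

\section{Conclusions and remarks}\label{sec:end}
For semidefinite feasibility problems with a unique solution, and at every admissible pair $(\epsilon,\rho)$, the best error bound can be approximated in polynomial time within $O(\sqrt{n\log n})$. Unless $\mathrm P=\mathrm{NP}$, it cannot be approximated within $n^{1/2-\delta}$. Neither statement is driven by singularity: the upper bound holds for every singularity degree, and the hard instances of Theorem~\ref{thm:hard} satisfy a global Lipschitz error bound. Nonuniqueness, on the other hand, makes every factor $2^{n^c}$ NP-hard.

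The hardness results concern the worst case, and they leave room for sharper estimates on structured families. The bound of Section~\ref{sec:upper} is the value of a convex program with a matrix variable of order $n(n+1)/2$, so it is neither a closed formula nor cheap to evaluate for large $n$.

We have not determined the approximability exponent of the limiting constant $\beta^\star$. Nor do we know whether the logarithm in Theorem~\ref{thm:upper} is needed.

\appendix
\section{The proof of Theorem~\ref{thm:upper}(iii)}\label{app}
We use the ellipsoid method \cite{GLS} in its standard form. Suppose that a convex body has an exact polynomial-time separation oracle, lies in a known ball, and contains a ball of known radius. The method returns a rational point of the body that maximizes a concave Lipschitz function to a prescribed additive accuracy, provided that the function and its gradient can be evaluated efficiently. The time is polynomial in the dimension, the input length, and the bit lengths of the two radii, the Lipschitz constant, and the accuracy. The center of the inner ball need not be known. The sets below are given by rational linear matrix inequalities and convex quadratic inequalities, so they have such oracles.

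Let $r_0\coloneqq\epsilon/(2n)\le r$. The set $\cK$ contains $\bbB(X^\star+r_0I,r_0)$. By Lemma~\ref{lem:center}, the maximizer of the determinant over $\cK$ lies in
\[
\cK'\coloneqq\{X\in\cK\mid X\succeq r_0I/(4n)\}.
\]
This set contains $\bbB(X^\star+r_0I,r_0/2)$, and $\log\det$ has Lipschitz constant at most $4n^{3/2}/r_0$ on it. Hence a rational $\overline X\in\cK'$ satisfying \eqref{eq:center} can be found in polynomial time.

For $\cM\succeq0$ we then have $\op{\Phi(\cM)}\le(4n/r_0)\tr\cM$. The feasible region of \eqref{eq:sdp} therefore contains
\[
\{\cM\succeq0\mid\tr\cM\le r_0^2/(8n)\}\times\bbB(X^\star+r_0I,r_0/2),
\]
and it lies in the ball of radius $\rho^2+\rho$ about the origin. By solving \eqref{eq:sdp} to additive accuracy $\epsilon^2/(64n)$, we obtain a rational $g'$ with $g\le g'\le g+\epsilon$. Since $\epsilon\le\omega_{\rm a}$, part (i) gives $\omega_{\rm a}\le g'\le36\sqrt{n\log(4n)}\,\omega_{\rm a}$.\qed

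\end{document}
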